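# Neural Active Learning without a Price for Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study streaming active learning in the Neural Tangent Kernel (NTK) model of Awasthi, Dann, Gentile, Sekhari and Wang. Their regret and label bounds depend on the product $L_H(L_H+S^2)$, where $L_H$ is the log-determinant complexity of the NTK matrix and $S$ is the complexity of the labeling function. Their algorithms need either $S$ or the noise exponent $\alpha$ as input, and not knowing $S$ costs a polynomial factor in the regret. We give an efficient algorithm that needs neither. For every fixed $\alpha$ and confidence level, over $T$ rounds it has regret $O(D^{\frac{\alpha+1}{\alpha+2}}T^{\frac1{\alpha+2}})$ and requests $O(D^{\frac{\alpha}{\alpha+2}}T^{\frac2{\alpha+2}})$ labels, where $D=L_H+S^2$. No logarithmic factors are hidden. These bounds are jointly optimal up to constants, even among algorithms that know $D$ and $\alpha$. This settles the two model selection questions left open in that work.

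## 1 Introduction

When labels are expensive, a learner should request only those it needs. In *streaming* active learning, also called selective sampling, this choice is made as each instance arrives. The learner is judged by its regret against the Bayes classifier and by the number of labels it requests.

In non-parametric problems, the right amount of querying depends on how complex the labeling function is and how noisy the labels are. Neither is normally known. Awasthi et al. [1] studied this problem for over-parameterized networks, measuring complexity by a data-dependent norm $S$ and noise by the Mammen–Tsybakov exponent $\alpha$. Their first algorithm needs $S$. Their second selects $S$ online, but needs $\alpha$ and has a much larger regret bound. They ask whether the knowledge of $\alpha$ can be dropped, and whether the loss in regret can be reduced. Both are instances of one question: *Does a streaming active learner have to pay for not knowing the complexity and the noise level?*

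We show that a constant factor suffices, and we also improve the bounds that [1] obtains when $S$ is known. In the table, $\alpha$ and the confidence level are fixed, $D=L_H+S^2$, and only constant factors are omitted.

| | Must know | Regret | Labels |
|---|---|---|---|
| [1], Theorem 1 | $S$ | $(L_HD)^{\frac{\alpha+1}{\alpha+2}}T^{\frac1{\alpha+2}}$ | $(L_HD)^{\frac{\alpha}{\alpha+2}}T^{\frac2{\alpha+2}}$ |
| [1], Theorem 2 | $\alpha$ | $(L_HD)^{\alpha+1}T^{\frac1{\alpha+2}}\log^2T$ | $(L_HD)^{\frac{\alpha}{\alpha+2}}T^{\frac2{\alpha+2}}\log^2T$ |
| Theorem 2 below | neither | $D^{\frac{\alpha+1}{\alpha+2}}T^{\frac1{\alpha+2}}$ | $D^{\frac{\alpha}{\alpha+2}}T^{\frac2{\alpha+2}}$ |

The first two rows are vacuous once $L_H\ge\sqrt T$. The last is sublinear whenever $D=o(T)$, and Theorem 4 shows that it is optimal.

In [1], the parameter $S$ enters through a confidence interval that must cover the bias of ridge regression on every round. We never bound the bias on an individual round. With importance-weighted sampling, the *total* squared bias over all unqueried rounds is $O(S^2)$, whether or not the learner knows $S$. The learner then only has to control the variance, which it can compute. The remaining work is to do this without losing logarithmic factors.

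## 2 Preliminaries and Notation

We use the model of [1]. Instances are unit vectors and labels lie in $\{-1,+1\}$. An arbitrary unknown function $h$ gives
$$\mathbb P(y=1\mid x)=h((x,0)),\qquad \mathbb P(y=-1\mid x)=h((0,x)).$$
In round $t\in[T]$, with $T\ge2$, the learner sees $x_t$, predicts $a_t$, and decides whether to request $y_t$. Put $x_{t,1}=(x_t,0)$, $x_{t,-1}=(0,x_t)$ and
$$\mu_t=\mathbb E[y_t\mid x_t]=h(x_{t,1})-h(x_{t,-1}).$$
The number of requested labels is $N_T$. The regret and the margin counts are
$$R_T=\sum_{t=1}^T|\mu_t|\,\mathbf 1\{a_t\mu_t<0\},\qquad T(s)=|\{t:|\mu_t|\le s\}|.$$
A distribution satisfies the *low-noise condition* [18] with exponent $\alpha\ge0$ if $\mathbb P(|h((x,0))-\frac12|<s)\le s^\alpha$ for all $s\in(0,\frac12)$.

The network is $f(x,\theta)=\sqrt m\,W_n\sigma(\cdots\sigma(W_1x))$, with ReLU activation $\sigma$, width $m$ and depth $n\ge2$. The initial weights $\theta_0$ are independent, with law $\mathcal N(0,1/m)$ in the last layer and $\mathcal N(0,2/m)$ elsewhere. As in the main theorems of [1], we use the frozen embedding $\phi(x)=\nabla_\theta f(x,\theta_0)/\sqrt m$.

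The NTK of two unit vectors with inner product $c$ is $\psi(c)=\frac12(\widetilde H^{(n)}+\Sigma^{(n)})$. Here $\Sigma^{(1)}=\widetilde H^{(1)}=c$ and, for standard normals $g,g'$ with correlation $\Sigma^{(k)}$,
$$\Sigma^{(k+1)}=2\,\mathbb E[\sigma(g)\sigma(g')],\qquad \widetilde H^{(k+1)}=2\widetilde H^{(k)}\,\mathbb P(g\ge0,g'\ge0)+\Sigma^{(k+1)}.$$
Let $H$ be the NTK matrix of the $2T$ points $x_{t,a}$, and let $\mathbf h$ be the vector of values of $h$ at these points. For a confidence level $\delta\in(0,\frac12]$, define
$$L_H=\log\det(I+H),\qquad S^2=\mathbf h^\top H^{-1}\mathbf h,\qquad S_\delta^2=\mathbf h^\top(H+\delta I)^{-1}\mathbf h .$$
The quantity $S$ is the complexity $S_{T,n}(h)$ of [1]. Our upper bounds use $S_\delta\le S$, which is finite even when $H$ is singular. Since $\psi(1)=(n+1)/2$, we always have $L_H\ge\log(1+\operatorname{tr}H)\ge1+\log T$.

Throughout, $C$ denotes an absolute constant that may change from line to line. The width is assumed to satisfy
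$$m\ge C\,n^6T^4\max\{T^2,(\lambda_0+\delta)^{-4}\}\log(2Tn/\delta),\tag{1}$$
where $\lambda_0\ge0$ is any number such that $H\succeq\lambda_0I$. This is the condition of [1] with $\lambda_0+\delta$ in place of $\lambda_0$. We may always take $\lambda_0=0$, so choosing the width also requires no knowledge of the data.

### 2.1 Related work

The closest work is [1], which extends the linear selective sampler of Dekel, Gentile and Sridharan [13] using the neural bandit tools of [25]. Sekhari et al. [19] later obtained regret $\widetilde O(\epsilon T(\epsilon)+\mathrm{Reg}/\epsilon)$ with $\widetilde O(T(\epsilon)+\mathrm{Reg}\cdot\mathfrak E/\epsilon^2)$ labels. Here $\mathrm{Reg}$ is the regret of an online regression oracle, of order $L_H+S^2$ in our setting, and $\mathfrak E$ is the eluder dimension. Their result allows adaptive adversaries and removes the product from the regret bound. The product remains in the label bound, and the query rule needs the function class and $\mathrm{Reg}$ as inputs.

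Ban et al. [6, 7] study neural active learning with an additional exploration network. For known $S$, [7] states bounds that depend on $S^2$ alone, with a different architecture and a population notion of regret. In the model of [1], such a regret bound is impossible (Remark 1 in Appendix A.3).

For linear targets of unit norm in dimension $d$, Cesa-Bianchi, Gentile and Orabona [8] use label-independent queries to estimate margins to accuracy $\epsilon$ with $\widetilde O(d/\epsilon^2)$ labels. In the pool-based setting, Gentile, Wang and Zhang [15] obtain the analogue of our rates for such targets, with $d$ in place of $D$. Their algorithm adapts to $\alpha$, assumes the norm bound, and loses a factor $\log^2T$. Results under smoothness assumptions, such as [17, 26], use a notion of complexity that is not directly comparable to ours.

Several of our ingredients are known:

- Accuracy levels with disjoint training sets go back to Auer [4]; see also [11, 15, 20].
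- Sampling by online ridge leverage scores is due to Cohen, Musco and Pachocki [12]. Related sampling is used for online active regression in [10].
- Our confidence schedule is modeled on the MOSS bandit algorithm [3].
- On queried rounds we use the Vovk–Azoury–Warmuth forecaster [5, 21]. Bounding classification regret through online regression follows [13, 19].

Our contribution is to combine these with cumulative control of the bias and a variance-based deferral rule, and to analyze the result up to constant factors.

## 3 Basic Algorithm

The base learner tries to estimate the mean label of each input to accuracy $\epsilon$. On each input it queries the label, returns an estimate, or *defers*. It has no complexity parameter.

> **Algorithm 1: Weighted Sampler with Deferral**
>
> **Input:** accuracy $\epsilon\in(0,1]$, confidence $\rho\in(0,\frac1{16}]$. Set $V_0=I$.
>
> On the $i$-th input vector $z_i$:
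>
> 1. Compute
> $$\Lambda_i=1+\log i+\log\det V_{i-1},\qquad \beta_i=\log\frac1\rho+\log\Big(1+\frac{i\epsilon^2}{\Lambda_i}\Big),\qquad \eta_i=\frac{\epsilon^2}{800\beta_i},$$
> $$\tau_i=z_i^\top V_{i-1}^{-1}z_i,\qquad p_i=\min\Big\{1,\frac{\max\{\tau_i,1/i\}}{\eta_i}\Big\},\qquad w_i=\frac1{p_i}.$$
> 2. Draw $Q_i\sim\mathrm{Bernoulli}(p_i)$ and set $V_i=V_{i-1}+Q_iw_iz_iz_i^\top$.
> 3. For $s<i$ let $c_{is}=Q_sw_s\,z_i^\top V_{i-1}^{-1}z_s$, and let $v_i=\sum_{s<i}c_{is}^2$.
> 4. If $Q_i=1$, **query** and store $y_i$. Otherwise, if $v_i>50\eta_i$, **defer**. Otherwise **return** $\hat\mu_i=\sum_{s<i}c_{is}y_s$.

The estimate $\hat\mu_i$ is the importance-weighted ridge regression prediction, and $v_i$ bounds its variance given the sampling decisions. Importance weights can make this variance large on some inputs, which is why deferral is needed. The decisions to query and to defer do not depend on the labels.

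All proofs are given in the appendix.

**Theorem 1.** *Run Algorithm 1 on a fixed sequence $z_1,\dots,z_{T'}$ with $T'\le T$. Let the labels $y_i\in\{\pm1\}$ be independent with means $\mu_i=\langle u,z_i\rangle+r_i$, and let*
$$L\ge\max\Big\{1+\log T,\ \log\det\Big(I+\sum_iz_iz_i^\top\Big)\Big\}.$$
*There is a random variable $F\ge0$ with $\mathbb EF\le(17\|r\|^2+4\rho^2L)/\epsilon^2$ such that, with probability at least $1-5\rho^{800/\epsilon^2}$:*

1. *at most $CL\epsilon^{-2}\big(\log(1/\rho)+\log(1+T'\epsilon^2/L)\big)$ labels are queried;*
2. *at most $T'/2$ inputs are deferred;*
3. *at most $65\|u\|^2/\epsilon^2+F$ returned estimates have $|\hat\mu_i-\mu_i|>\epsilon$.*

The norm of the target appears only in the number of inaccurate estimates, and it is not multiplied by $L$. This separation is the source of both the adaptivity and the additive complexity in the next section.

## 4 Model Selection

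We arrange copies of Algorithm 1 in a grid indexed by a level $k\ge0$ and a position $j\ge1$. A deferred instance moves to the next position in its level. An instance whose estimated margin is small moves to the next level. No learner is tested or eliminated.

> **Algorithm 2: Parameter-Free NTK Selective Sampler**
>
> **Input:** confidence level $\delta$, width $m$, depth $n$.
>
> Draw $\theta_0$. Learner $(k,j)$ is a copy of Algorithm 1 with accuracy $\epsilon_k=2^{-k}$ and confidence $\rho_j=\delta/(8j)$, created when first needed.
>
> In round $t$, set $z_t=(\phi(x_{t,1})-\phi(x_{t,-1}))/\sqrt2$ and give it to learner $(0,1)$. When learner $(k,j)$ receives $z_t$:
>
> - If it defers, give $z_t$ to $(k,j+1)$.
> - If it returns $\hat\mu$ with $|\hat\mu|\le\epsilon_k$, give $z_t$ to $(k+1,1)$.
> - If it returns $\hat\mu$ with $|\hat\mu|>\epsilon_k$, predict $\operatorname{sign}(\hat\mu)$ and end the round.
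> - If it queries, let $\mathcal Q$ be the set of all earlier queried rounds, and predict the sign of
> $$\hat g_t=z_t^\top\Big(I+z_tz_t^\top+\sum_{s\in\mathcal Q}z_sz_s^\top\Big)^{-1}\sum_{s\in\mathcal Q}y_sz_s ,$$
> with $\operatorname{sign}(0)=1$. Then request $y_t$, give it to $(k,j)$ and to no other base learner, and end the round.

Every learner queries its first input. Round $t$ therefore visits at most $t$ learners, and the algorithm runs in time polynomial in $T$ and the size of the network.

The following is our main result.

**Theorem 2.** *Run Algorithm 2, with width satisfying (1), on $T$ i.i.d. examples from a distribution that satisfies the low-noise condition with exponent $\alpha$. Let $\kappa=\min\{\lfloor\alpha\rfloor+1,\lceil\log_2T\rceil\}$ and*
$$D_R=L_H+\kappa S_\delta^2+\log\frac1\delta,\qquad D_N=\kappa\Big(\kappa+\log\frac1\delta\Big)L_H+\kappa S_\delta^2 .$$
*With probability at least $1-\delta$, both of the following hold:*
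$$R_T\le C\,D_R^{\frac{\alpha+1}{\alpha+2}}\,T^{\frac1{\alpha+2}},\qquad N_T\le C\,D_N^{\frac{\alpha}{\alpha+2}}\,T^{\frac2{\alpha+2}}.$$

For fixed $\alpha$ and $\delta$, both $D_R$ and $D_N$ are $O(L_H+S^2)$, which gives the last row of the table. Theorem 2 follows from a guarantee for individual sequences.

**Theorem 3.** *Fix any instances $x_1,\dots,x_T$, let the labels be drawn independently according to $h$, and assume (1). Let $\epsilon\in(0,1]$, $M\ge0$ and an integer $\kappa\ge1$ satisfy*
$$T(2^i\epsilon)\le2^{\kappa i}M\qquad\text{for all integers }i\ge0.\tag{2}$$
*Define $D_R$ and $D_N$ as above with this $\kappa$. With probability at least $1-\delta/3$, Algorithm 2 satisfies*
$$R_T\le C\Big(\epsilon M+\frac{D_R}{\epsilon}\Big),\qquad N_T\le C\Big(M+\frac{D_N}{\epsilon^2}\Big).$$

Condition (2) always holds with $M=\max\{1,T(\epsilon)\}$ and $\kappa=\lceil\log_2T\rceil$. In particular, under a hard margin $|\mu_t|\ge\Delta$, taking $\epsilon=\Delta/2$ gives $R_T=O(D_R/\Delta)$ and $N_T=O(D_N/\Delta^2)$ with this value of $\kappa$.

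Theorem 2 also yields an excess risk bound. The state of the algorithm before round $t$ defines a randomized classifier, whose excess risk is the conditional expectation of the regret in that round. By Lemma 7, with probability at least $1-\delta$ the average of these excess risks is at most $2(R_T+\log(1/\delta))/T$. Write $D=L_H+S^2$, and let $\bar N=D^{\frac\alpha{\alpha+2}}T^{\frac2{\alpha+2}}$ be the order of the label bound. For fixed $\alpha$ and $\delta$, the classifier from a uniformly random round thus has excess risk
$$O\Big((D/\bar N)^{\frac{\alpha+1}2}\Big).$$
When $D=T^\beta$, this is $\bar N^{-\frac{(1-\beta)(\alpha+1)}{2+\alpha\beta}}$, which tends to zero for every $\beta<1$. The model selection bound of [1] requires $\beta<1/(\alpha+1)$, even when $L_H$ is polylogarithmic.

### 4.1 Optimality

Let $\mathcal P(\alpha,D)$ be the set of distributions, in any dimension, that satisfy the low-noise condition with exponent $\alpha$ and for which a sample of size $T$ has $H\succ0$ and $L_H+S^2\le D$ with probability at least $1-1/T$. Put
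$$R^*=D^{\frac{\alpha+1}{\alpha+2}}T^{\frac1{\alpha+2}},\qquad N^*=D^{\frac{\alpha}{\alpha+2}}T^{\frac2{\alpha+2}}.$$

**Theorem 4.** *For every $A\ge1$ there is $c_A>0$ such that the following holds whenever $C\log(nT)\le D\le T/(4^{\alpha+5}A^2)$. For every algorithm, even one that knows $\alpha$, $D$ and $T$:*

1. *under some distribution in $\mathcal P(\alpha,D)$, $\ \mathbb P(R_T\ge R^*/768)\ge1/128$;*
2. *under some distribution in $\mathcal P(\alpha,D)$, $\ \mathbb P(R_T\ge AR^*\text{ or }N_T\ge c_AN^*)\ge1/128$.*

Thus, at a small constant failure probability, $R^*$ is the minimax regret, and regret $O(R^*)$ requires $\Omega(N^*)$ labels. Algorithm 2 attains both on all these classes at once, up to factors that depend only on $\alpha$.

## 5 Conclusions and Open Directions

In the NTK model of selective sampling, adapting to both the complexity of the labeling function and the noise exponent costs only a constant factor. The resulting rates depend on the sum $L_H+S^2$ and are minimax optimal in terms of it.

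Three questions remain open.

1. Under a hard margin, $\kappa$ is of order $\log T$, so our bounds contain logarithmic factors. In that case they need not improve on the known-$S$ bounds of [1, 19] when $L_H$ is very small, and the regret bound of [19] has $S^2$ where ours has $S_\delta^2\log T$. We do not know whether these factors are necessary.
2. Theorem 4 concerns classes defined by the sum $L_H+S^2$. We do not determine the price of adaptation when the two terms are constrained separately.
3. Our analysis uses a frozen embedding, and instances that do not depend on the learner's actions. It does not cover trained weights, which are treated in the appendix of [1], or adaptive adversaries.

## References

[1] P. Awasthi, C. Dann, C. Gentile, A. Sekhari, Z. Wang. Neural active learning with performance guarantees. arXiv:2106.03243, 2021.

[2] S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.

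[3] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[4] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.

[5] K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning, 2001.

[6] Y. Ban, Y. Zhang, H. Tong, A. Banerjee, J. He. Improved algorithms for neural active learning. NeurIPS, 2022.

[7] Y. Ban, I. Agarwal, Z. Wu, Y. Zhu, K. Weldemariam, H. Tong, J. He. Neural active learning beyond bandits. ICLR, 2024.

[8] N. Cesa-Bianchi, C. Gentile, F. Orabona. Robust bounds for classification via selective sampling. ICML, 2009.

[9] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[10] C. Chen, Y. Li, Y. Sun. Online active regression. arXiv:2207.05945, 2022.

[11] W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.

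[12] M. Cohen, C. Musco, J. Pachocki. Online row sampling. arXiv:1604.05448, 2016.

[13] O. Dekel, C. Gentile, K. Sridharan. Selective sampling and active learning from single and multiple teachers. JMLR, 2012.

[14] M. Dereziński, M. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. NeurIPS, 2019.

[15] C. Gentile, Z. Wang, T. Zhang. Fast rates in pool-based batch active learning. arXiv:2202.05448, 2022.

[16] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[17] A. Locatelli, A. Carpentier, S. Kpotufe. Adaptivity to noise parameters in nonparametric active learning. COLT, 2017.

[18] E. Mammen, A. Tsybakov. Smooth discrimination analysis. Annals of Statistics, 1999.

[19] A. Sekhari, K. Sridharan, W. Sun, R. Wu. Selective sampling and imitation learning via online regression. NeurIPS, 2023.

[20] M. Valko, N. Korda, R. Munos, I. Flaounas, N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI, 2013.

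[21] V. Vovk. Competitive on-line statistics. International Statistical Review, 2001.

[22] B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, Springer, 1997.

[23] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[24] F. Zhdanov, Y. Kalnishkan. An identity for kernel ridge regression. ALT, 2010.

[25] D. Zhou, L. Li, Q. Gu. Neural contextual bandits with UCB-based exploration. ICML, 2020.

[26] Y. Zhu, R. Nowak. Active learning with neural networks: insights from nonparametric statistics. NeurIPS, 2022.

## A Appendix

Section A.1 analyzes the base learner. Section A.2 proves Theorems 2 and 3, and Section A.3 proves Theorem 4. Section A.4 contains a concentration inequality, referred to below as (U) and (L), and the two results that we quote from the literature.

### A.1 Proofs for Section 3

We work under the assumptions of Theorem 1, with $T'\ge1$. Put
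$$\bar\eta=\frac{\epsilon^2}{800\log(1/\rho)},\qquad \pi=e^{-1/\bar\eta}=\rho^{800/\epsilon^2},$$
so that $\eta_i\le\bar\eta\le1/800$. In this subsection, (U) and (L) are always applied with $x=1/\bar\eta$, in the filtration generated by $Q_1,Q_2,\dots$. Each application fails with probability at most $\pi$.

Call step $i$ *free* if $p_i<1$. This is determined before $Q_i$ is drawn. If $i$ is not free, then $Q_i=w_i=1$. If $i$ is free, then
$$w_i\tau_i\le\eta_i,\qquad w_i\le i\eta_i.\tag{3}$$
In either case, $Q_iw_i$ has conditional mean 1.

We first show that reweighting does not inflate the log-determinant. The expectation identity in the proof is a sequential form of one used in [14].

**Lemma 1.** *We have $\mathbb E\log\det V_{T'}\le L$. With probability at least $1-\pi$, $\log\det V_{T'}\le4L$.*

*Proof.* Let $U_i=V_i+\sum_{s>i}z_sz_s^\top$, so that $\log\det U_0\le L$ and $U_{T'}=V_{T'}$. Because the input sequence is fixed, $\bar\tau_i=z_i^\top U_{i-1}^{-1}z_i$ is predictable. Also $\bar\tau_i\le\tau_i$. The matrix determinant lemma gives
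$$\det U_i=\big(1+(Q_iw_i-1)\bar\tau_i\big)\det U_{i-1}.$$
Hence $\det U_i$ is a martingale, and the first claim follows from Jensen's inequality.

For free $i$, let $X_i=Q_iw_i\bar\tau_i$. It lies in $[0,\bar\eta]$ and has conditional mean $\bar\tau_i$. With sums taken over free steps, (U) gives $\sum X_i\le\frac74\sum\bar\tau_i+1$. Therefore
$$\log\det V_{T'}\le L+\sum(X_i-\bar\tau_i)\le L+1+\tfrac37\sum X_i .$$
By (3), $X_i\le Q_iw_i\tau_i\le(1+\bar\eta)\log(1+Q_iw_i\tau_i)$. Over all steps, these logarithms sum to $\log\det V_{T'}$. Since $\frac37(1+\bar\eta)\le\frac12$, we obtain $\log\det V_{T'}\le2L+2\le4L$. ∎

**Lemma 2.** *Part 1 of Theorem 1 holds with probability at least $1-2\pi$.*

*Proof.* Let $B(x)=\log(1/\rho)+\log(1+T'\epsilon^2/x)$. This function is decreasing, and $\beta_i\le B(\Lambda_i)$. For $x\le a$ we have $B(x)\le B(a)+\log(a/x)$, so
$$\int_0^aB(x)\,dx\le a(B(a)+1)\le2aB(a).\tag{4}$$

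Consider first the queries with $\tau_i\ge1/i$. They have $w_i\tau_i\ge\eta_i$, so each increases $d_i=\log\det V_i$ by at least $\log(1+\eta_i)\ge\eta_i/2$. The corresponding intervals $(d_{i-1},d_{i-1}+\eta_i/2)$ are disjoint, and on the event of Lemma 1 they lie in $[0,4L]$. Each lies to the left of $\Lambda_i$, so the integral of $B$ over it is at least $\beta_i\eta_i/2=\epsilon^2/1600$. By (4), there are at most $CLB(L)/\epsilon^2$ such queries.

At steps with $\tau_i<1/i$, we have $p_i\le800\epsilon^{-2}B(1+\log i)/i$. Since $\log i-\log(i-1)\ge1/i$ for $i\ge2$, these probabilities sum to at most
$$\frac{800}{\epsilon^2}\int_0^{1+\log T'}B(x)\,dx\le\frac{1600\,LB(L)}{\epsilon^2}.$$
Apply (U) to the query indicators of these steps. Since $1/\bar\eta\le800LB(L)/\epsilon^2$, they also contribute at most $CLB(L)/\epsilon^2$ queries. ∎

The next lemma shows that the variance is small on average, although it may be large on individual inputs.

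**Lemma 3.** *With probability at least $1-2\pi$, at most $T'/2$ inputs are deferred.*

*Proof.* Let $\gamma_s=1+\log(T'/s)$. Then $s\gamma_s\le T'$ and $\sum_s\gamma_s\le2T'$. Since $\Lambda_i$ is nondecreasing and $\beta_s\ge1$, for $s<i$ we have
$$\beta_i\le\beta_s+\log(i/s)\le\gamma_s\beta_s,$$
and hence $1/\eta_i\le\gamma_s/\eta_s$. Define
$$M_i=\sum_{s\le i,\ s\text{ free}}Q_sw_s^2\frac{\gamma_s}{\eta_s}z_sz_s^\top,\qquad \tilde v_i=z_i^\top V_{i-1}^{-1}M_{i-1}V_{i-1}^{-1}z_i,\qquad \Phi_i=\operatorname{tr}(V_i^{-1}M_i).$$

Let $i$ be free. The non-free steps $s<i$ have weight 1, and the sum of their $z_sz_s^\top$ is dominated by $V_{i-1}$. They therefore contribute at most $\tau_i\le\eta_i$ to $v_i$. It follows that $v_i/\eta_i\le1+\tilde v_i$. In particular, every deferred step is free and has $\tilde v_i>49$.

By the Sherman–Morrison formula,
$$\Phi_i-\Phi_{i-1}=-X_i+\operatorname{tr}\big(V_i^{-1}(M_i-M_{i-1})\big),\qquad X_i=\frac{Q_iw_i\tilde v_i}{1+w_i\tau_i}\ge0.$$
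By (3), the trace term is at most $Y_i=Q_iw_i\gamma_i\mathbf 1\{i\text{ free}\}$, and $Y_i\le\bar\eta T'$. The conditional mean of $Y_i$ is at most $\gamma_i$, so (U) gives $\sum Y_i\le5T'$. Since $\Phi_0=0$ and $\Phi_i\ge0$, on this event
$$\max_i\Phi_i\le5T',\qquad \sum_iX_i\le5T'.$$

Now let $X_i'=X_i\mathbf 1\{i\text{ free},\ \Phi_{i-1}\le5T'\}$. Since $\tilde v_i\le\tau_i\Phi_{i-1}$, we have $X_i'\le5\bar\eta T'$. The conditional mean of $X_i'$ is the same indicator multiplied by $\tilde v_i/(1+w_i\tau_i)$. Applying (L) and intersecting with the previous event gives
$$\sum_{i\text{ free}}\tilde v_i\le(1+\bar\eta)(10T'+10T')\le21T'.$$
So at most $21T'/49<T'/2$ inputs are deferred. ∎

**Lemma 4.** *There is a random variable $F$ as in Theorem 1 such that part 3 holds with probability at least $1-\pi$.*

*Proof.* For a fixed real sequence $g$, define
$$b_i(g)=g_i-\sum_{s<i}c_{is}g_s,\qquad P_i(g)=\min_\theta\Big\{\|\theta\|^2+\sum_{s\le i}Q_sw_s(g_s-\langle\theta,z_s\rangle)^2\Big\}.$$
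The objective at step $i-1$ equals $P_{i-1}(g)+\|\theta-\hat\theta\|_{V_{i-1}}^2$, where its minimizer $\hat\theta$ satisfies $\langle\hat\theta,z_i\rangle=\sum_{s<i}c_{is}g_s$. Adding the next square and minimizing gives the ridge regression identity (see, e.g., [24])
$$P_i(g)-P_{i-1}(g)=\frac{Q_iw_i\,b_i(g)^2}{1+w_i\tau_i}.\tag{5}$$
On a free step, the conditional mean of this increment is at least $b_i(g)^2/(1+\bar\eta)$.

Now take $g_i=\langle u,z_i\rangle$ and $\xi_i=y_i-\mu_i$. Then
$$\hat\mu_i-\mu_i=-b_i(g)-b_i(r)+\sum_{s<i}c_{is}\xi_s .$$
Estimates are returned only on free steps. If an estimate has error greater than $\epsilon$, then the first term exceeds $\epsilon/4$, the second exceeds $\epsilon/4$, or the third exceeds $\epsilon/2$ in absolute value. We count these cases separately.

*Bias.* Taking $\theta=u$ shows that $P_{T'}(g)\le\|u\|^2$. Moreover $b_i(g)=z_i^\top V_{i-1}^{-1}u$, so $b_i(g)^2\le\tau_i\|u\|^2$. On free steps, the increments (5) are thus at most $\bar\eta\|u\|^2$. By (L),
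$$\sum_{i\text{ free}}b_i(g)^2\le4(1+\bar\eta)\|u\|^2 .$$
Hence the first case occurs at most $65\|u\|^2/\epsilon^2$ times.

*Residual.* Taking $\theta=0$ shows that $\mathbb EP_{T'}(r)\le\|r\|^2$. By (5), $\mathbb E\sum_{i\text{ free}}b_i(r)^2\le(1+\bar\eta)\|r\|^2$. The second case therefore occurs at most $17\|r\|^2/\epsilon^2$ times in expectation.

*Noise.* Condition on $Q_1,\dots,Q_{T'}$, which are independent of the labels. This fixes all $c_{is}$, all $\beta_i$, and the set of steps that return an estimate. On such a step $v_i\le50\eta_i$, so Hoeffding's inequality [16] bounds the probability of the third case by
$$2\exp\Big(-\frac{\epsilon^2}{8v_i}\Big)\le2e^{-2\beta_i}\le2\rho^2\Big(1+\frac{i\epsilon^2}{\Lambda_{T'}}\Big)^{-2}.$$
The sum over $i$ is at most $2\rho^2\Lambda_{T'}/\epsilon^2$, and $\mathbb E\Lambda_{T'}\le2L$ by Lemma 1.

Take $F$ to be the total number of occurrences of the second and third cases. ∎

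Theorem 1 follows from Lemmas 2–4 by a union bound.

### A.2 Proofs for Section 4

Fix the instances and $\epsilon,\kappa,M$ as in Theorem 3. Put $L=L_H+1$ and $\Gamma=4S_\delta^2$.

**Lemma 5.** *With probability at least $1-\delta/8$ over $\theta_0$, we have $\log\det(I+\sum_tz_tz_t^\top)\le L$, and there are $u,r$ such that*
$$\mu_t=\langle u,z_t\rangle+r_t\ \text{ for all }t,\qquad \|u\|^2+\|r\|^2/\delta\le\Gamma .$$

*Proof.* Let $G$ have the $2T$ columns $\phi(x_{t,a})$. By Lemma 8 and (1), with the stated probability
$$\|G^\top G-H\|_F\le\min\{(\lambda_0+\delta)/2,\ (2T)^{-1/2}\}.$$
Since $\frac12(v-v')(v-v')^\top\preceq vv^\top+v'v'^\top$ for any vectors $v,v'$, we have $\sum_tz_tz_t^\top\preceq GG^\top$. By concavity of $\log\det$,
$$\log\det(I+G^\top G)\le L_H+\operatorname{tr}\big((I+H)^{-1}(G^\top G-H)\big)\le L_H+1.$$
This proves the first claim.

We also have $G^\top G+\delta I\succeq\frac12(H+\delta I)$, so
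$$\min_v\big\{\|v\|^2+\|\mathbf h-G^\top v\|^2/\delta\big\}=\mathbf h^\top(G^\top G+\delta I)^{-1}\mathbf h\le2S_\delta^2 .$$
Let $v$ be the minimizer and $e=\mathbf h-G^\top v$. Take $u=\sqrt2\,v$ and $r_t=e_{t,1}-e_{t,-1}$. Then $\|u\|^2=2\|v\|^2$ and $\|r\|^2\le2\|e\|^2$. ∎

From now on we condition on such a $\theta_0$.

**Independence.** To apply Theorem 1, give each learner its own coins and its own independent copy of the label sequence. When a learner queries round $t$, declare its copy to be $y_t$. At most one learner queries in a round, and it is selected before any copy of that round's label is read. This construction therefore does not change the law of the run.

The entire input sequence of learner $(k,j)$ is now a function of the coins and labels of the learners that precede it in lexicographic order. Indeed, instances move only forward in that order, and $\hat g_t$ does not affect their routing. Conditionally on the preceding learners, Theorem 1 applies to $(k,j)$, with the above $L$ and $u$ and a subvector of $r$.

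Let $F_{k,j}$ be the variable $F$ of learner $(k,j)$. The three conclusions of Theorem 1 hold for all learners simultaneously, except with probability
$$\sum_{k\ge0}\sum_{j\ge1}5\,(\delta/8j)^{800\cdot4^k}\le\delta/16 .$$

**Additional notation.** Let $K$ be the least integer with $4\epsilon_K\le\epsilon$, so that $\epsilon/8<\epsilon_K\le\epsilon/4$. For $0\le k<K$, let
$$J_k=(\kappa+2)(K-k)+1\le4\kappa(K-k).$$
We use three counts:

- $A_k$ is the number of rounds that reach learner $(k,1)$.
- $O_k$ is the number of rounds that reach learner $(k,J_k+1)$.
- $E_k$ is the number of rounds in which a learner $(k,j)$ with $j\le J_k$ returns an estimate with error greater than $\epsilon_k$.

A round is *irregular at level $k$* if it is counted in $E_k$ or $O_k$. The definition of Algorithm 2 gives the following fact.

> **(∗)** A round that reaches level $k<K$ and is not irregular there is queried at that level, or is predicted there with the sign of $\mu_t$, or moves to level $k+1$ and has $|\mu_t|\le2\epsilon_k=4\epsilon_{k+1}$.

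Note that $\sum_{k<K}1/\epsilon_k\le1/\epsilon_K$, that $\sum_{k<K}J_k/\epsilon_k\le8\kappa/\epsilon_K$, and that $\sum_j4\rho_j^2\le\delta$. Hence
$$\mathbb E\sum_{k<K}\sum_{j\le J_k}\epsilon_kF_{k,j}\le\frac{136\,\kappa\|r\|^2+\delta L}{\epsilon_K}.$$
Apply Markov's inequality with failure probability $\delta/16$, and combine it with part 3 of Theorem 1. For an absolute constant $C_1$, this gives
$$\sum_{k<K}\epsilon_kE_k\le\frac{C_1(L+\kappa\Gamma)}{\epsilon_K}=\epsilon_K(W-M),\qquad W:=M+\frac{C_1(L+\kappa\Gamma)}{\epsilon_K^2}.\tag{6}$$
Let $\mathcal E$ be the event that (6) holds and that the conclusions of Theorem 1 hold for every learner. Then $\mathbb P(\mathcal E)\ge1-\delta/8$.

**Lemma 6.** *On $\mathcal E$, we have $A_k\le2^{\kappa(K-k)+1}W$ for $k\le K$, and $O_k\le4^{-(K-k)}W$ for $k<K$.*

*Proof.* By (2), for $k\le K$,
$$T(4\epsilon_k)\le T(2^{K-k}\epsilon)\le2^{\kappa(K-k)}M.$$
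Since $A_0=T=T(4\epsilon_0)$, the bound on $A_0$ holds.

Suppose that the bound on $A_k$ holds for some $k<K$. Each learner defers at most half of its inputs, so $O_k\le2^{-J_k}A_k\le4^{-(K-k)}W$. By (6), $E_k\le W-M$. Then (∗) gives
$$A_{k+1}\le T(4\epsilon_{k+1})+E_k+O_k\le2^{\kappa(K-k-1)}M+(W-M)+W\le2^{\kappa(K-k-1)+1}W.\qquad∎$$

#### A.2.1 Label Complexity Analysis

Work on $\mathcal E$, and let $N_{k,j}$ be the number of queries made by learner $(k,j)$. By Lemma 6,
$$N_T\le A_K+\sum_{k<K}O_k+\sum_{k<K}\sum_{j\le J_k}N_{k,j}\le3W+\sum_{k<K}\sum_{j\le J_k}N_{k,j}.$$
Put $\omega=W\epsilon_K^2/L$. Lemma 6 gives $A_k\epsilon_k^2/L\le2^{J_k}\omega$, so
$$\log(1+A_k\epsilon_k^2/L)\le J_k+\log(1+\omega)\le J_k+\sqrt\omega .$$
For $j\le J_k$, learner $(k,j)$ receives at most $A_k$ inputs, and $\log(1/\rho_j)\le4\log(1/\delta)+J_k$. Part 1 of Theorem 1 therefore yields
$$\sum_{j\le J_k}N_{k,j}\le\frac{CL}{\epsilon_K^2}\,4^{-(K-k)}J_k\Big(\log\frac1\delta+J_k+\sqrt\omega\Big).$$
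Sum over $k$, using $J_k\le4\kappa(K-k)$ and the convergence of $\sum_ii^24^{-i}$. Since $\kappa\sqrt\omega\le\kappa^2+\omega$, we get
$$N_T\le CW+\frac{C\kappa(\kappa+\log(1/\delta))L}{\epsilon_K^2}\le C\Big(M+\frac{D_N}{\epsilon^2}\Big).\tag{7}$$

#### A.2.2 Regret Analysis

We divide the rounds into three groups.

*Rounds with $|\mu_t|\le\epsilon$.* By (2), these contribute at most $\epsilon M$.

*Unqueried rounds with $|\mu_t|>\epsilon$.* Suppose that such a round has $a_t\mu_t<0$. Since $|\mu_t|>4\epsilon_K$, fact (∗) shows that it is irregular at some level $k<K$. At the first such level, $|\mu_t|\le4\epsilon_k$. This is trivial for $k=0$, and otherwise follows from (∗) at level $k-1$. On $\mathcal E$, by (6) and Lemma 6, these rounds contribute at most
$$4\sum_{k<K}\epsilon_k(E_k+O_k)\le8\epsilon_KW\le C\Big(\epsilon M+\frac{L+\kappa\Gamma}\epsilon\Big).$$

*Queried rounds with $|\mu_t|>\epsilon$.* Let $d_t=\hat g_t-\mu_t$ and $\xi_t=y_t-\mu_t$. In what follows, sums run over all queried rounds. Expanding the squares in Lemma 9 gives
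$$\sum d_t^2\le\|u\|^2+\|r\|^2+L+2\sum\xi_t(d_t+r_t).$$
The query decision and $d_t$ are determined before $y_t$ is read. Conditionally on them and on the past, $\xi_t$ is centered and lies in an interval of length 2. By Hoeffding's lemma, the process
$$\exp\Big(\sum\Big[\tfrac14\xi_t(d_t+r_t)-\tfrac1{32}(d_t+r_t)^2\Big]\Big)$$
is a supermartingale. So, with probability at least $1-\delta/16$,
$$2\sum\xi_t(d_t+r_t)\le\tfrac12\sum d_t^2+\tfrac12\|r\|^2+8\log(16/\delta).$$
On this event, $\sum d_t^2\le3\Gamma+2L+16\log(16/\delta)$. A queried round with $a_t\mu_t<0$ and $|\mu_t|>\epsilon$ has $|d_t|\ge|\mu_t|$, so its regret is at most $d_t^2/\epsilon$.

Adding the three groups gives
$$R_T\le C(\epsilon M+D_R/\epsilon).\tag{8}$$

#### A.2.3 Putting it all together

*Proof of Theorem 3.* Bounds (7) and (8) hold except with probability $\delta/8+\delta/8+\delta/16<\delta/3$. ∎

*Proof of Theorem 2.* The low-noise condition implies $\mathbb P(|\mu_t|\le s)\le s^\alpha$ for every $s>0$. The interval $[1/(2\sqrt T),1]$ contains at most $2T$ integer powers of two. By (U) and a union bound, with probability at least $1-\delta/3$ all of them satisfy
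$$T(s)\le2Ts^\alpha+\log(6T/\delta).$$
For $s>1$ this inequality is trivial. Condition on instances for which it holds.

Let $D'$ be either $D_R$ or $D_N$, and note that $D'\ge1$. If $D'>T$, the corresponding claim follows from $R_T,N_T\le T$. Otherwise, let $\epsilon$ be the largest power of two not exceeding $(D'/T)^{1/(\alpha+2)}$, so that $\epsilon\in[1/(2\sqrt T),1]$. Set
$$M=2T\epsilon^\alpha+\log(6T/\delta).$$
If $\kappa\ge\alpha$, condition (2) follows from the bound on $T(s)$. If $\kappa\ge\log_2T$, it follows from that bound for $i=0$, and from $T\le2^\kappa M$ for $i\ge1$.

Since $T\epsilon^{\alpha+2}\le D'$ and $\log(6T/\delta)\le CD'$, we have $M\le CD'/\epsilon^2$. Apply Theorem 3 once for each choice of $D'$, with its own $\epsilon$. This gives $R_T\le CD_R/\epsilon$ and $N_T\le CD_N/\epsilon^2$, which are the claimed bounds. The total failure probability is at most $\delta$. ∎

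### A.3 Proof of the lower bound

We embed a hypercube of hypotheses in the NTK geometry and apply Assouad's method [22].

The recursion in Section 2 shows that $\psi$ is continuous and nonnegative on $[0,1]$. It also gives $\Sigma^{(n)}\le1$ and $\widetilde H^{(n)}\le c+n-1$ there. Hence $\psi(1)-\psi(0)\ge\frac12$.

**Construction.** Fix an integer $K\ge1$, $\epsilon\in(0,\frac12]$ and $b\in(0,\frac14]$. Let $q=(\epsilon/2)^\alpha$ and $\nu=1/(8T)$, and assume that $Tq\ge3\log(2T)$. By continuity, there are $0<c_2<c_1<1$ with
$$\psi(c_1)=\psi(1)-\nu,\qquad \psi(c_2)=\psi(c_1)-b.$$
Take orthonormal vectors $e_*,e_0,\dots,e_K,e_1',\dots,e'_{T^3}$. Draw a cluster $J$, equal to $0$ with probability $1-q$ and to each $j\in[K]$ with probability $q/K$. Independently, draw $\iota$ uniformly from $[T^3]$. The instance is the unit vector
$$x=\sqrt{1-c_1}\,e_\iota'+\begin{cases}\sqrt{c_1}\,e_0,&J=0,\\ \sqrt{c_2}\,e_*+\sqrt{c_1-c_2}\,e_J,&J\ge1.\end{cases}$$
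For $\mathbf s\in\{\pm1\}^K$, let the mean label be $1$ on cluster $0$ and $s_j\epsilon$ on cluster $j$. By the choice of $q$, each of these distributions satisfies the low-noise condition.

**Complexity.** With probability at least $1-1/T$, the $T$ indices $\iota$ are distinct and at most $2Tq$ instances have $J\ge1$. This follows from a union bound and the Chernoff bound. On this event, let $P$ be the $T\times(K+1)$ cluster membership matrix, and put $g=\psi(c_1)-\psi(0)\ge\frac38$. Then
$$H=\psi(0)\mathbf 1\mathbf 1^\top+\operatorname{diag}(\Psi,\Psi),\qquad \Psi=\nu I+P\Psi_0P^\top,\qquad \Psi_0=\operatorname{diag}\big(g,\ (g-b)\mathbf 1\mathbf 1^\top+bI_K\big).$$
In particular $H\succ0$.

We have $H\succeq\operatorname{diag}(\Psi,\Psi)$ and $P^\top\Psi^{-1}P\preceq\Psi_0^{-1}$. The two halves of $\mathbf h$ are $P(\mathbf 1\pm\bar\mu)/2$, where $\bar\mu=(1,\epsilon\mathbf s)$. Thus
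$$S^2\le\tfrac12\big(\mathbf 1^\top\Psi_0^{-1}\mathbf 1+\bar\mu^\top\Psi_0^{-1}\bar\mu\big)\le\frac12\Big(\frac2g+\frac1{g-b}+\frac{K\epsilon^2}b\Big)\le7+\frac{K\epsilon^2}{2b}.\tag{9}$$

The matrix $H$ is also a sum of three positive semidefinite matrices. The first is $\nu I$. The second has rank at most 5 and trace at most $(n+1)T$. The third is block diagonal, with two blocks $b\mathbf 1\mathbf 1^\top$ for each cluster $j\ge1$. Subadditivity of $X\mapsto\log\det(I+X)$ and concavity of the logarithm give
$$L_H\le1+5\log(1+(n+1)T)+2K\log(1+2bTq/K).\tag{10}$$

**Testing.** Suppose that, for every $\mathbf s$, an algorithm makes at most $K/(6\epsilon^2)$ queries in expectation on clusters $1,\dots,K$. We claim that, for some $\mathbf s$,
$$\mathbb P_{\mathbf s}(R_T\ge Tq\epsilon/8)\ge1/128.\tag{11}$$

Let $N^{(j)}$ count the queries on cluster $j$, and let $\mathbf s'$ be $\mathbf s$ with coordinate $j$ flipped. By the chain rule, the KL divergence between the laws of the history under $\mathbf s$ and $\mathbf s'$ is
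$$\epsilon\log\frac{1+\epsilon}{1-\epsilon}\;\mathbb E_{\mathbf s}N^{(j)}\le3\epsilon^2\,\mathbb E_{\mathbf s}N^{(j)}.$$
Condition on $x_t$ lying in cluster $j$, an event independent of the earlier history. By Pinsker's inequality, the probabilities of predicting the wrong sign under $\mathbf s$ and under $\mathbf s'$ sum to at least $1-(3\epsilon^2\mathbb E_{\mathbf s}N^{(j)}/2)^{1/2}$. Averaging over uniform $\mathbf s$ and $j$, and applying Jensen's inequality, shows that the wrong sign has probability at least $1/4$.

Let $R'$ be the regret on clusters $1,\dots,K$, with $\mathbf s$ uniform. Then $\mathbb ER'\ge Tq\epsilon/4$. Also, $R'/\epsilon$ is at most a $\mathrm{Binomial}(T,q)$ variable, so $\mathbb ER'^2\le2(Tq\epsilon)^2$. The Paley–Zygmund inequality gives $\mathbb P(R'\ge\mathbb ER'/2)\ge1/128$, which proves (11).

*Proof of Theorem 4.* Let $a=1/48$ for part 1, and $a=256A^2$ for part 2. Choose $\vartheta\in(0,\frac14]$, depending only on $a$, such that $2\vartheta\log(1+2a/\vartheta)\le\frac14$. For part 1 take $\vartheta=\frac14$. Set
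$$\epsilon=(2^\alpha aD/T)^{\frac1{\alpha+2}},\qquad b=\epsilon^2,\qquad K=\lceil\vartheta D\rceil .$$
Then $Tq\epsilon^2=aD$. The assumptions on $D$ give $\epsilon\le\frac12$, $2aD\le T$ and $Tq\ge4aD\ge3\log(2T)$. By (9) and (10),
$$L_H+S^2\le9+7\log(1+(n+1)T)+3D/8\le D,$$
so all the distributions belong to $\mathcal P(\alpha,D)$. Moreover,
$$Tq\epsilon=a^{\frac{\alpha+1}{\alpha+2}}\,2^{-\frac\alpha{\alpha+2}}R^*\ge\tfrac12\min\{a,\sqrt a\}\,R^* .$$

For part 1, the expected number of instances in clusters $1,\dots,K$ is $Tq=aD/\epsilon^2\le K/(6\epsilon^2)$. So (11) applies to every algorithm, and $Tq\epsilon/8\ge R^*/768$.

For part 2, modify the algorithm so that it stops querying after $\lfloor K/(6\epsilon^2)\rfloor$ queries, and apply (11) to the modified algorithm. The two algorithms agree unless the original exceeds this budget. So, for some $\mathbf s$, with probability at least $1/128$ the original algorithm has
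$$R_T\ge\frac{Tq\epsilon}8\ge AR^*\qquad\text{or}\qquad N_T>\frac K{6\epsilon^2}\ge\frac{\vartheta}{24a}N^*.\qquad∎$$

**Remark 1.** The term $L_H$ cannot be deleted from Theorem 2. For large $T$, take $\epsilon=T^{-1/(\alpha+4)}$, $b=\frac14$ and $K=\lceil6Tq\epsilon^2\rceil$. Then (9) gives $S^2\le20$, and (11) applies to every algorithm. It gives $R_T\ge2^{-\alpha-3}T^{3/(\alpha+4)}$ with probability at least $1/128$, which is polynomially larger than $T^{1/(\alpha+2)}$.

### A.4 Ancillary technical lemmas

**Lemma 7.** *Let $X_1,X_2,\dots$ be a finite adapted sequence with values in $[0,R]$, and let $\bar X_i$ be the conditional mean of $X_i$ given the past. For every $x>0$, each of the following holds with probability at least $1-e^{-x}$:*
$$\text{(U)}\quad\sum_iX_i\le\tfrac74\sum_i\bar X_i+Rx,\qquad\qquad\text{(L)}\quad\sum_i\bar X_i\le2\sum_iX_i+2Rx .$$

*Proof.* The case $R=0$ is trivial. For $y\in[0,1]$, we have $e^y\le1+\frac74y$ and $e^{-y}\le1-\frac y2$. Hence $\exp\big(\sum_i(X_i-\frac74\bar X_i)/R\big)$ and $\exp\big(\sum_i(\frac12\bar X_i-X_i)/R\big)$ are supermartingales. Apply Markov's inequality to each. ∎

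The next lemma is the quantitative form of convergence to the NTK [23] on which Lemmas 1 and 2 of [1] also rest.

**Lemma 8** ([25, Lemma B.1], from [2, Theorem 3.1]). *Fix $2T$ unit vectors with NTK matrix $H$, and let $G$ have their embeddings $\phi$ as columns. Let $\zeta,\delta'\in(0,1)$. If $m\ge Cn^6T^4\zeta^{-4}\log(2Tn/\delta')$, then $\|G^\top G-H\|_F\le\zeta$ with probability at least $1-\delta'$.*

**Lemma 9** ([5, 21]; see [9, Theorem 11.8]). *For any finite sequence of vectors $z_t$ and labels $y_t\in[-1,1]$, let $\hat g_t=z_t^\top(I+\sum_{s\le t}z_sz_s^\top)^{-1}\sum_{s<t}y_sz_s$. Then, for every $u$,*
$$\sum_t(\hat g_t-y_t)^2\le\sum_t(\langle u,z_t\rangle-y_t)^2+\|u\|^2+\log\det\Big(I+\sum_tz_tz_t^\top\Big).$$
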